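# Sharing of the backlog between bottlenecks in large closed queueing networks in semi-Markov environment

Claude

*Autonomous unpublished manuscript*

**Abstract.** A closed network with $N$ units consists of an infinite-server station and $k$ equally loaded client stations with autonomous service. The rate of the infinite-server station is driven by a positive recurrent semi-Markov environment running at speed $\nu_N$. The fluid limit gives the total backlog, but not its long-run division between the stations. Assuming a functional central limit theorem for the service instants, we prove that on the time scale $N$ the deviation from proportional division converges to a reflected Brownian motion in a simplex. The size of the simplex is the lowest level visited by the fluid backlog on that time scale, provided the environment has an effective rate in a sense defined below. We identify this rate at fixed speed. For finite environments we also compute it at logarithmic speeds and, for power-law sojourn times, at non-critical polynomial speeds. As a consequence, let the network be overloaded on average, let the environment be finite and non-degenerate with light-tailed sojourn times, and let $\nu_N\to\infty$. Then replacing the environment by its mean gives the correct long-run law of the normalized queues if and only if $\nu_N/\log N\to\infty$.

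*Mathematics Subject Classification:* 60K25, 60K37, 60F17, 60F10.

*Key words:* closed queueing network; random environment; Skorokhod problem; averaging principle; Erdős–Rényi law.

## 1. Introduction

We study the client/server network of Abramov [2]. Its $N$ units circulate between an infinite-server station, called the server station, and $k\ge2$ single-server client stations. At time $t$ each unit in the server station leaves at rate $\Lambda(\nu_Nt)$ and joins client station $j$ with probability $p_j>0$. Here $\Lambda$ is a semi-Markov process with mean $\bar\lambda$, and $\nu_N\ge1$ is its speed. The model of [2] has $\nu_N=1$.

Service is autonomous: at each jump of $S_j(Nt)$, station $j$ returns a unit to the server station if it has one. The simple point processes $S_1,\dots,S_k$ are independent of each other and of the environment. Poisson processes give ordinary exponential servers. We make two assumptions on the network.

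• The network is *balanced*: the $p_j$ are constant, and $S_j$ has rate $\mu_j=\mu p_j$ for some $\mu>0$.

• For every sequence $s_N\ge0$, the process
$$N^{-1}\big[S_j(s_N+N^2t)-S_j(s_N)-\mu_jN^2t\big] \tag{1.1}$$
converges weakly to a Brownian motion with variance $\mu_jd_j\ge0$ per unit time.

The first assumption holds for identical client stations, and more generally when routing is proportional to capacity. The second holds for renewal processes with finite variance, and for processes with stationary increments that obey a functional central limit theorem.

Let $\mathbf q^N(t)$ be the vector of client queue lengths divided by $N$, and let $\mathbf p=(p_j)$. While no station is empty, the fluid equations of [2] move this vector only in the direction $\mathbf p$. They determine a total backlog $z_N(t)$ but leave the following question open. *How is the backlog divided between the stations in the long run, and which feature of the environment decides this?*

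The deciding feature is an *effective rate* $\lambda_*\le\bar\lambda$. When this rate exists and $t_N/N\to\infty$, Theorem 6.1 gives
$$\mathbf q^N(t_N)-z_N(t_N)\,\mathbf p\ \Rightarrow\ b\,(\mathbf U-\mathbf p),\qquad b=(1-\mu/\lambda_*)^+ . \tag{1.2}$$
The random probability vector $\mathbf U$ is independent of the environment, and it is uniformly distributed when the $d_j$ are equal. Thus a part $b$ of the backlog is divided at random, and all the rest is divided in the exact proportions $p_j$.

For a Markov environment at fixed speed, $\lambda_*$ is the infimum of the rates over all states, however rarely the mild states occur. For a finite environment with $\nu_N\sim c\log N$, it is given by an explicit integral of Cramér–Lundberg exponents. For light-tailed sojourn times this yields the sharp threshold $\log N$ for averaging (Corollary 7.5). For power-law sojourn times the threshold can be any power of $N$ (Theorem 7.4).

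Networks in a constant environment with one bottleneck were analysed on bounded time intervals by Kogan and Liptser [18] and Abramov [1]. Alwan and Ata [3] treat the $\sqrt N$ fluctuations of balanced, critically loaded networks, also in a constant environment. The long-run results of Pittel [21] and of Anselmi, D'Auria and Walton [5] rest on the product form, which modulation destroys. Reflected Brownian motion in a simplex was introduced for closed networks by Harrison, Williams and Chen [13] and Chen and Mandelbaum [7]. There the simplex is fixed by the population. Here its size changes by amounts of order one, much faster than the diffusion moves, and the main work is to identify the boundary that survives in the limit.

Averaging over a fast environment is classical on bounded time intervals [4]; see [14] for diffusion limits of modulated infinite-server networks. Monmarché and Strickler [20] study stationary laws when the averaged flow has a single attracting point, which fails for an overloaded balanced network. Kalimulina [15] gives a sufficient switching speed for a slow diffusion limit in a different model. We know of no earlier result of the form (1.2) for a modulated network, and of no necessary and sufficient speed for averaging its long-run law.

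Section 2 gives the motivation, and Section 3 defines the effective rate. Section 4 derives the queue-length equations, and Section 5 analyses their reflection terms. The main theorem is in Section 6. Section 7 computes the effective rate and applies it to averaging. Section 8 gives an example, and Section 9 concludes.

## 2. Motivation

The costs proposed in [2, Section 2] depend on the time that the queue in a given station spends above a given level. Over a long period of operation, such costs cannot be found from the total backlog alone. A common simplification is to replace the environment by its mean and use the product form. For a balanced exponential network this makes all divisions of the backlog equally likely.

This prediction can fail because imbalance builds up slowly. Service noise needs a time of order $N$ to create an imbalance of order $N$ units. A single quiet period removes the excess imbalance in bounded time, since the short queues empty while the long ones continue to drain. When demand returns, all queues refill in proportion. Therefore quiet periods that occupy a vanishing fraction of time can determine the state of the network at a typical time.

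## 3. Definition of the environment and of its effective rate

### 3.1. Semi-Markov environments

Let $\{Z_n\}$ be an irreducible Markov chain on a finite or countable set $I$, with transition matrix $P$ and $Z_0=0\in I$. Let $0=\sigma_0<\sigma_1<\cdots$ be the switching instants. Given the chain, the sojourn times $\sigma_{n+1}-\sigma_n$ are independent, and they are distributed as $\zeta_i>0$ when $Z_n=i$. Put
$$\Lambda(s)=\lambda_{Z_n}\quad(\sigma_n\le s<\sigma_{n+1}),\qquad \Lambda_N(t)=\Lambda(\nu_Nt).$$
The instants $\sigma_n$ with $Z_n=0$ cut the environment into independent identically distributed *cycles*. Let $\tau$ be the length of the first cycle. We assume throughout:

• $\mathbb E\tau<\infty$, $\ \lambda_-:=\inf_i\lambda_i>0$, and $\lambda_+:=\sup_i\lambda_i<\infty$.

The mean rate is $\bar\lambda=\mathbb E\int_0^\tau\Lambda(s)\,ds/\mathbb E\tau$. The *fluid backlog* $z_N\in[0,1]$ solves
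$$z_N(t)=\int_0^t[\Lambda_N(s)(1-z_N(s))-\mu]\,ds+\ell_N(t), \tag{3.1}$$
where $\ell_N$ is continuous and nondecreasing, starts at $0$, and increases only when $z_N=0$.

### 3.2. The effective rate

If no client station were ever empty, the fluid content of the server station would obey $\dot x_N=\mu-\Lambda_Nx_N$. Take the solution with $x_N(0)=\mu/\lambda_+$. It stays in $[\mu/\lambda_+,\mu/\lambda_-]$.

**Definition 3.1.** The environment has *effective rate* $\lambda_*$ at speeds $(\nu_N)$ if, for every $T>0$,
$$\max_{t\le TN}x_N(t)\to\mu/\lambda_*\quad\text{in probability}.$$
The number $b=(1-\mu/\lambda_*)^+$ is then called the *floor*.

Write $\phi(s,t)=\exp(-\int_s^t\Lambda_N)\le e^{-\lambda_-(t-s)}$. If $r$ is the first instant after a given time at which a cycle of $\Lambda_N$ starts, or the start of a given cycle, then
$$x_N(r+t)=\tilde x_N(t)+\big(x_N(r)-\mu/\lambda_+\big)\phi(r,r+t). \tag{3.2}$$
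Here $\tilde x_N$ is a copy of $x_N$ built from the environment after $r$. The last term is nonnegative.

**Proposition 3.2.** *If the effective rate exists, then for all $s_N\ge0$ and $T>0$ the maximum of $x_N$ over $[s_N,s_N+TN]$ tends to $\mu/\lambda_*$ in probability.*

*Proof.* Since $\mathbb E\tau<\infty$ and $\nu_N\ge1$, the waiting time from a given instant to the next cycle is tight, uniformly in the instant and in $N$. The lower bound follows from (3.2), applied at the first cycle after $s_N$. For the upper bound when $s_N\ge N$, apply (3.2) at the first cycle after $s_N-N$. Its last term is then uniformly negligible after $s_N$. When $s_N<N$, the interval lies in $[0,(T+1)N]$. ∎

## 4. Queue-length processes in the client stations

Bold letters denote vectors in $\mathbb R^k$. The same letter in ordinary type, without a subscript, denotes the sum of the coordinates. We put $|\mathbf u|=\sum_j|u_j|$ and $p_*=\min_jp_j$, and we often omit the superscript $N$. Initial queue lengths are deterministic.

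Include the environment and the processes $S_j$ in the initial $\sigma$-field $\mathcal F_0$. Arrivals at station $j$ then have intensity $Np_j\Lambda_N(t)(1-q(t-))$. Let $M_j$ be the compensated arrival processes. They are orthogonal martingales, and almost surely no arrival coincides with a service instant. Put
$$w_j(t)=\frac{M_j(t)-S_j(Nt)+N\mu_jt}{N},\qquad l_j(t)=\frac1N\int_0^t\mathbb I\{q_j(s-)=0\}\,dS_j(Ns).$$
Then
$$\mathbf q(t)=\mathbf q(0)+\mathbf p\int_0^t[\Lambda_N(s)(1-q(s))-\mu]\,ds+\mathbf w(t)+\mathbf l(t). \tag{4.1}$$
The process $l_j$ jumps only at instants where $q_j=0$, and the jumps of $l$ are at most $k/N$.

Define $R\mathbf u=\mathbf u-u\,\mathbf p$. Since $R\mathbf p=0$, the environment disappears from the equation for the imbalance:
$$R\mathbf q(t)=R\mathbf q(0)+R\mathbf w(t)+R\mathbf l(t). \tag{4.2}$$
Summing (4.1) shows that $f=q+x_N-1$ satisfies $df=-\Lambda_Nf\,dt+dw+dl$. Hence, for $r\le t$,
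$$q(t)=1-x_N(t)+f(r)\phi(r,t)+\int_{(r,t]}\phi(s,t)\,[dw(s)+dl(s)], \tag{4.3}$$
where $|f|\le1+\mu/\lambda_-$.

Fix $T>0$ and a sequence $s_N\ge0$. A hat denotes slow time, as in $\hat{\mathbf w}(t)=\mathbf w(s_N+Nt)$ for $0\le t\le T$. A sequence of processes is *C-tight* if it is tight and all its limit points are continuous.

**Proposition 4.1.** *The sequence $\hat{\mathbf w}-\hat{\mathbf w}(0)$ is C-tight, and*
$$\eta_N:=\sup_{s_N\le r\le t\le s_N+TN}\Big|\int_{(r,t]}\phi(s,t)\,dw(s)\Big|\to0\quad\text{in probability}.$$

*Proof.* The service part is C-tight by (1.1). The martingales $\hat M_j/N$ have jumps $1/N$, and their predictable variations are Lipschitz with constant $\lambda_+$. Their increments are therefore C-tight [19]. Next, integration by parts gives
$$\int_{(r,t]}\phi(s,t)\,dw(s)=\phi(r,t)[w(t)-w(r)]+\int_r^t\Lambda_N(s)\phi(s,t)[w(t)-w(s)]\,ds.$$
This is an average of the increments $w(t)-w(s)$, with weight at most $e^{-\lambda_-\sqrt N}$ on $s<t-\sqrt N$. By C-tightness, the increments over at most $\sqrt N$ time units are uniformly small, and all increments are uniformly bounded in probability. ∎

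## 5. Bottleneck analysis: reflection in a simplex

### 5.1. A fixed simplex

For $b>0$ let $\Delta_b=\{\mathbf v\ge0:\ v=b\}$. Given a continuous path $\mathbf w$ with $\mathbf w(0)=0$, a continuous path $\mathbf v$ in $\Delta_b$ *solves the reflection problem* if
$$\mathbf v(t)=\mathbf v(0)+R\mathbf w(t)+R\mathbf l(t), \tag{5.1}$$
where each $l_j$ is continuous and nondecreasing, starts at $0$, and increases only when $v_j=0$.

Let $\mathbf W$ have independent driftless Brownian coordinates with variances $\mu_j(1+d_j)$ per unit time. The next proposition is essentially known [7], [13]. We prove it in the pathwise form that we need, using the fixed-point construction of Harrison and Reiman [12].

**Proposition 5.1.**

(i) *A solution exists for every initial point. For two solutions driven by the same path, $|\mathbf v-\mathbf v'|$ is nonincreasing.*

(ii) *If the driving path is $\mathbf W$, the supremum of $|\mathbf v(t)-\mathbf v'(t)|$ over all pairs of initial points tends to $0$ almost surely. The solution has a unique stationary law. It is the law of $b\mathbf U$, where $\mathbf U\in\Delta_1$ does not depend on $b$.*

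(iii) *If $d_1=\dots=d_k$, then $\mathbf U$ is uniform on $\Delta_1$.*

*Proof.* (i) Choose $i$ with $v_i(0)\ge b/k$, set $l_i=0$, and solve
$$l_j(t)=\sup_{r\le t}\Big[v_j(0)+(R\mathbf w)_j(r)-p_j\sum_{m\ne i}l_m(r)\Big]^-,\qquad j\ne i.$$
On any bounded interval, the right side is a contraction with constant $1-p_i$ in the norm $\sum_j\|l_j\|_\infty$. The fixed point satisfies $p_i\sum_j\|l_j\|_\infty\le\sum_j\|(R\mathbf w)_j\|_\infty$. It solves (5.1) until $v_i$ vanishes, and this requires an oscillation of $\mathbf w$ of a fixed positive size. Finitely many repetitions therefore cover any bounded interval.

The difference $\mathbf u=\mathbf v-\mathbf v'$ is continuous and of finite variation, so $du_j$ does not charge $\{u_j=0\}$. Put $e_j=\operatorname{sgn}u_j$ when $u_j\ne0$. Let $\bar e$ be the $\mathbf p$-weighted mean of these signs, or $0$ if there are none, and put $e_j=\bar e$ when $u_j=0$. Then
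$$d|\mathbf u|=\sum_j(e_j-\bar e)(dl_j-dl_j').$$
If $u_j>0$, then $dl_j=0$ and $e_j\ge\bar e$, so the $j$th term is nonpositive. The case $u_j<0$ is symmetric.

(ii) Let $\mathbf Y=R\mathbf W$ and $\varepsilon>0$. For an integer $n$, consider the event that for all $j\ge2$,
$$Y_j(n+1)-Y_j(n)\le-b,\qquad \max_{n\le r\le n+1}[Y_j(n+1)-Y_j(r)]\le\varepsilon .$$
It has positive probability, since it occurs when the increments of $\mathbf W$ stay close to a steep linear path in the first coordinate. On this event, each coordinate $v_j$ with $j\ge2$ of any solution vanishes somewhere in $[n,n+1]$. Starting from its last zero, we get $v_j(n+1)\le\varepsilon$. Any two solutions are then within $2k\varepsilon$, and they remain so by (i).

These events are independent and equally likely, so one of them occurs almost surely. The solution is a Feller process on a compact set, so it has a stationary law, and the coupling shows that this law is unique. Brownian scaling gives its dependence on $b$.

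(iii) Use the inner product $\sum_ju_ju'_j/p_j$. Then $\mathbf W$ is isotropic, and $R$ is the orthogonal projection onto $\{u=0\}$. The $j$th column of $R$ is normal to the face $v_j=0$. So the solution is a normally reflected Brownian motion in a simplex, for which Lebesgue measure is invariant [22]. ∎

### 5.2. The moving simplex

The idleness $\mathbf l$ plays two roles. It corrects the imbalance in (4.2), but it also raises the total backlog in (4.3), which might keep the backlog away from its floor. The next lemma bounds the idleness and rules this out. It takes the place of the oscillation inequality in Williams's invariance principle [23]. Put $D(\mathbf v)=\sum_jv_j^-$.

**Lemma 5.2.** *Let*
$$\mathbf v(r)=\mathbf v(s)+R[\mathbf w(r)-\mathbf w(s)]+R[\mathbf l(r)-\mathbf l(s)],\qquad s\le r\le t,$$
*where the constant sum $v$ is nonnegative and the $l_j$ are nondecreasing right-continuous step functions with finitely many jumps. Let $\varepsilon>0$, and suppose that on $(s,t]$:*

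• $|R[\mathbf w(r)-\mathbf w(s)]|\le\varepsilon$;

• *the jumps of $l$ are at most $\varepsilon$;*

• *$v_j(r)\le\varepsilon$ whenever $l_j$ jumps at $r$.*

*Then*
$$D(\mathbf v(t))\le D(\mathbf v(s))+4k\varepsilon, \tag{5.2}$$
*and at least one of the following holds:*

(A) $\ p_*[l(t)-l(s)]\le D(\mathbf v(s))+3k\varepsilon$;

(B) $\ v<3k\varepsilon$ *and* $D(\mathbf v(t))\le4k\varepsilon$.

*Proof.* Join the successive values of $\mathbf v(s)+R[\mathbf l(r)-\mathbf l(s)]$ by segments. Parametrize the resulting path $\mathbf y(u)$ by the increase of $l$, so that $0\le u\le L=l(t)-l(s)$. On each segment $\dot{\mathbf y}=\boldsymbol\pi-\mathbf p$, where $\boldsymbol\pi$ is a probability vector.

If $\pi_j>0$, then $y_j\le2\varepsilon$ at the end of the segment, and so $y_j<3\varepsilon$ along it. Hence $H(u)=\sum_j(3\varepsilon-y_j(u))^+$ satisfies, almost everywhere,
$$\dot H=-\sum_{j:\,y_j<3\varepsilon}(\pi_j-p_j)=-\sum_{j:\,y_j\ge3\varepsilon}p_j\le0 .$$
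Also $H(0)\le D(\mathbf v(s))+3k\varepsilon$ and $D(\mathbf v(t))\le H(L)+\varepsilon$. This proves (5.2).

If for every $u$ some coordinate of $\mathbf y(u)$ is at least $3\varepsilon$, then $p_*L\le H(0)$, which gives (A). Otherwise all coordinates are below $3\varepsilon$ at some $u$. There $H(u)=3k\varepsilon-v\in(0,3k\varepsilon]$, which gives (B). ∎

Return to the network, assume that the effective rate exists, and put
$$\mathbf v=R\mathbf q+b\mathbf p=\mathbf q-(q-b)\mathbf p .$$
Then $v=b$, and
$$D(\mathbf v)\le(q-b)^+\le1,\qquad v_j=p_j(b-q)\ \text{ at the jumps of } l_j. \tag{5.3}$$

**Proposition 5.3.** *Let $0<t_0<T$, and let the initial states be arbitrary.*

(i) *$\sup_{t_0\le t\le T}D(\hat{\mathbf v}(t))\to0$ in probability.*

(ii) *If $b>0$, then $(\hat{\mathbf v},\ \hat{\mathbf w}-\hat{\mathbf w}(t_0),\ \hat{\mathbf l}-\hat{\mathbf l}(t_0))$ is C-tight on $[t_0,T]$. Every limit point solves the reflection problem in $\Delta_b$ from time $t_0$, and its driving path is distributed as $\mathbf W$.*

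*Proof.* (i) Apply (4.3) with $r=s_N$ and drop the nonnegative integral against $dl$. Propositions 3.2 and 4.1 give
$$\sup_{t_0/2\le t\le T}(b-\hat q(t))^+\to0\quad\text{in probability}. \tag{5.4}$$
For $b=0$ this is trivial.

Fix $\varepsilon>0$, and divide $[t_0/2,T]$ into equal cells of length $\delta\le t_0/2$. By Proposition 4.1, (5.3) and (5.4), we can choose $\delta$ so that the hypotheses of Lemma 5.2 hold on every subinterval of every cell, with probability at least $1-\varepsilon$ for large $N$.

Divide each cell into $m$ equal parts, where $m\ge(1+3k\varepsilon)/(p_*\varepsilon)$ is fixed. By Propositions 3.2 and 4.1, with probability tending to one, $\eta_N\le\varepsilon/2$ and the second half of every part contains a point where $1-\hat x_N\le b+\varepsilon$. We work on the intersection of these events.

We claim that $D(\hat{\mathbf v})\le(4k+3)\varepsilon$ at the right end of every cell. This is clear if (B) holds for the cell. If (A) holds, then $\hat l$ grows by at most $\varepsilon$ on some part of the cell. Apply (4.3) from the left end of that part to the point just found in its second half. For large $N$ we get, at that point,
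$$\hat q\le b+\varepsilon+(1+\mu/\lambda_-)e^{-\lambda_-N\delta/(2m)}+\eta_N+\varepsilon\le b+3\varepsilon .$$
So $D(\hat{\mathbf v})\le3\varepsilon$ there, and (5.2) proves the claim. Using (5.2) once more, we get $D(\hat{\mathbf v})\le(8k+3)\varepsilon$ throughout every cell except the first. This proves (i).

(ii) If $3k\varepsilon<b$, alternative (B) is impossible. By (A) and part (i), with high probability $\hat l$ grows by at most $(3k+1)\varepsilon/p_*$ on all sufficiently short subintervals of $[t_0,T]$. This gives C-tightness.

Every limit point satisfies (5.1) by (4.2), and it lies in $\Delta_b$ by (i). By (5.3) and (5.4), its $j$th regulator is constant on intervals where its $j$th coordinate is positive.

It remains to identify the driving path. By (4.1), the predictable variation of $\hat M_j/N$ over $[t_0,t]$ is
$$\frac{p_j}N\int_{s_N+Nt_0}^{s_N+Nt}\Lambda_N(1-q)\,ds=\mu_j(t-t_0)+\frac{p_j}N\Big[\hat q-\hat w-\hat l\,\Big]_{t_0}^{t},$$
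which tends to $\mu_j(t-t_0)$ in probability. The martingales are orthogonal and have jumps $1/N$. By the martingale central limit theorem [19], they converge to independent Brownian motions with variances $\mu_j$.

The same argument applies after conditioning on any $\mathcal F_0$-events whose probabilities are bounded away from zero. The limit is therefore independent of the limit of the service processes (1.1). The variances add up to $\mu_j(1+d_j)$. ∎

## 6. The main theorem on the sharing of the backlog

Let $\mathbf V$ solve the reflection problem in $\Delta_b$ driven by $\mathbf W$, with $\mathbf V(0)=b\mathbf p$. For $b=0$ put $\mathbf V\equiv0$.

**Theorem 6.1.** *Let the assumptions of Sections 1 and 3.1 hold, and let the environment have an effective rate, with floor $b$.*

(a) *If the client stations are initially empty, then the processes $R\mathbf q^N(Nt)$, $t\ge0$, converge weakly to $\mathbf V(t)-b\mathbf p$.*

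(b) *For arbitrary initial states and any deterministic $t_N$ with $t_N/N\to\infty$,*
$$\mathbf q^N(t_N)-z_N(t_N)\mathbf p\Rightarrow b(\mathbf U-\mathbf p).$$

(c) *The convergence in (b) also holds conditionally on any events of the environment whose probabilities are bounded away from zero. In particular, if $z_N(t_N)\Rightarrow z_\infty$, then*
$$\mathbf q^N(t_N)\Rightarrow(z_\infty-b)\,\mathbf p+b\,\mathbf U,$$
*with $z_\infty$ and $\mathbf U$ independent.*

Since $t_N$ may grow arbitrarily fast, the theorem covers the steady state whenever each network converges to one.

*Proof.* (a) Take $s_N=0$. The path $R\mathbf q$ has coordinate sum zero, and its $j$th coordinate is nonpositive at the jumps of $l_j$. Hence (5.2) applies to it and gives
$$\sup_{t\le t_0}|R\hat{\mathbf q}(t)|=2\sup_{t\le t_0}D(R\hat{\mathbf q}(t))\le8k\max\Big\{\frac kN,\ \sup_{t\le t_0}|R\hat{\mathbf w}(t)|\Big\}.$$
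The right side is small in probability when $t_0$ is small and $N$ is large. For $b=0$, Proposition 5.3(i) completes the proof.

For $b>0$, this bound and Proposition 5.3(ii) show that $(\hat{\mathbf v},\hat{\mathbf w})$ is C-tight on $[0,T]$. A limit point $(\mathbf V',\mathbf W)$ has $\mathbf V'(0)=b\mathbf p$ and solves the reflection problem on every $[t_0,T]$. By Proposition 5.1(i),
$$|\mathbf V'(t)-\mathbf V(t)|\le|\mathbf V'(t_0)-\mathbf V(t_0)|,\qquad t\ge t_0.$$
Letting $t_0\downarrow0$ gives $\mathbf V'=\mathbf V$.

(b) Take $T>2$, $s_N=t_N-TN$ and $t_0=1$. If $b=0$, then $|\mathbf v(t_N)|=2D(\mathbf v(t_N))\to0$. If $b>0$, every limit point of $\mathbf v(t_N)$ is the value of a solution driven by $\mathbf W$ for time $T-1$. Its initial point may depend on $\mathbf W$, but Proposition 5.1(ii) is uniform in the initial point. Compare with a stationary solution and let $T\to\infty$. This gives $\mathbf v(t_N)\Rightarrow b\mathbf U$.

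It remains to show that $g=q-z_N$ tends to zero at $t_N$. We have $|g|\le1$, and by (3.1) and (4.1),
$$g(t_N)=g(r)\phi(r,t_N)+\int_{(r,t_N]}\phi(s,t_N)\,[dw+dl-d\ell_N].$$

For the lower bound, let $r$ be the last zero of $z_N$ in $[t_N-N,t_N]$, or $t_N-N$ if there is none. Then $\ell_N$ is constant after $r$, and $g(t_N)\ge-e^{-\lambda_-N}-\eta_N$.

For the upper bound when $b>0$, take $r=t_N-\sqrt N$. The increment $l(t_N)-l(r)$ tends to zero by C-tightness.

For the upper bound when $b=0$, let $r$ be the last jump of $l$ in $[t_N-N,t_N]$, or $t_N-N$ if there is none. At a jump, (5.3) gives $g(r)\le q(r)\le D(\mathbf v(r))/p_*$, which tends to zero by Proposition 5.3(i).

(c) Such conditioning preserves the law of the $S_j$, the martingale properties, and the convergence in Proposition 3.2. The proof of (b) used nothing else. For the last assertion, condition on $\{z_N(t_N)\in A\}$, where $A$ is a continuity set of $z_\infty$ of positive probability. ∎

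## 7. Application: the effective rate and the validity of averaging

Write $\nu=\nu_N$ and $a_N=\mu/x_N$. Then $a_N\in[\lambda_-,\lambda_+]$ and
$$\dot a_N=a_N(\Lambda_N-a_N),\qquad a_N(0)=\lambda_+ . \tag{7.1}$$
The effective rate is the limit of $m_N=\min_{t\le TN}a_N(t)$. In particular, it does not depend on $\mu$.

We begin with two general bounds. Integrating $(\log a_N)'=\Lambda_N-a_N$ over $[0,TN]$ and using the law of large numbers gives
$$m_N\le\bar\lambda+o_{\mathbb P}(1). \tag{7.2}$$
Next, for $0<a\le\lambda_+$ put
$$\Xi_a(s)=\sup_{0\le r\le r'\le s}\int_r^{r'}(a-\Lambda(u))\,du .$$
If $a_N(t)<a$, integrate the same equation from the last time at which $a_N=a$. This gives
$$m_N\ge a\exp\{-\Xi_a(TN\nu)/\nu\}. \tag{7.3}$$

### 7.1. Fixed speed

**Theorem 7.1.** *If $\nu_N\equiv1$, the effective rate exists and is the almost surely constant value of $\inf_{t\ge0}a_N(t)$. Moreover,*
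$$\lambda_-\le\lambda_*\le\inf\{\lambda_i:\ \zeta_i\text{ is unbounded}\}.$$
*In particular, $\lambda_*=\lambda_-$ for a Markov environment.*

*Proof.* Now $a_N$ does not depend on $N$. Let $\lambda_*$ be the essential infimum of $\inf_ta_N(t)$, and let $a>\lambda_*$. For some $n$, the process falls below $a$ during the first $n$ cycles with positive probability. By (3.2), restarting $a_N$ from $\lambda_+$ can only increase it. Successive blocks of $n$ cycles thus give independent trials, and one of them succeeds almost surely.

Finally, if $\zeta_i$ is unbounded, arbitrarily long sojourns in $i$ occur. They bring $a_N$ arbitrarily close to $\lambda_i$. ∎

### 7.2. Logarithmic speed

From now on $I$ is finite. For $a>0$ and $\theta\ge0$, let $\rho(a,\theta)$ be the spectral radius of the matrix
$$\big(P_{ii'}\,\mathbb E\,e^{\theta(a-\lambda_i)\zeta_i}\big)_{i,i'\in I},$$
with $\rho=\infty$ if one of the expectations is infinite. Define
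$$\Theta(a)=\sup\{\theta\ge0:\rho(a,\theta)\le1\},\qquad J(a)=\int_a^\infty\Theta(u)\,\frac{du}u .$$

The spectral radius of a nonnegative matrix with log-convex entries is log-convex [17]. Since $\rho(a,0)=1$, it follows that $\rho(a,\theta)\le1$ for $\theta<\Theta(a)$. For $\theta>0$, the radius is strictly increasing in $a$ wherever it is finite. So $\Theta$ is nonincreasing, and clearly $\Theta=\infty$ on $(0,\lambda_-]$.

If $\rho(a,\cdot)$ is finite near $0$, its right derivative at $0$ is $\sum_i\pi_i(a-\lambda_i)\mathbb E\zeta_i$, where $\pi$ is the invariant law of $P$. This has the sign of $a-\bar\lambda$. Hence $\Theta(a)=0$ for $a>\bar\lambda$. If every $\zeta_i$ has a finite exponential moment, then also $\Theta(a)>0$ for $a<\bar\lambda$.

**Theorem 7.2.** *Let $I$ be finite, $\nu_N\to\infty$ and $\nu_N/\log N\to c$. If $0\le c<\infty$, the effective rate exists and equals*
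$$\lambda_*(c)=\inf\{a>0:\ J(a)<1/c\},\qquad 1/0=\infty .$$
*If $c=\infty$ and every $\zeta_i$ has a finite exponential moment, it equals $\bar\lambda$.*

This is a law of Erdős–Rényi type [8]; Kifer [16] obtained such laws for increments of averaged motions. The function $J$ is a quasi-potential in the sense of [10], and for Markov switching such functions are studied in [9]. We give a direct proof, which for $c<\infty$ needs only finite mean sojourn times. It uses the Perron–Frobenius martingale of a Markov additive process [6], with a slowly varying parameter.

Let $\vartheta\ge0$ be continuous on $[\lambda_-,\lambda_+]$, and put
$$F(a)=\int_a^{\lambda_+}\vartheta(u)\frac{du}u,\qquad g_i(a)=\vartheta(a)(a-\lambda_i).$$
Let $K\le\infty$ be such that $\mathbb P\{\zeta_i\le K\}>0$ for all $i$. Assume that the matrix $\big(P_{ii'}\mathbb E[e^{g_i(a)\zeta_i};\zeta_i\le K]\big)$ is finite for every $a$. Let $\varrho(a)$ be its Perron root, and let $(h_i(a))$ be its positive right eigenvector with sum $1$. Finally, put
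$$\xi_n=a_N(\sigma_n/\nu),\qquad \Psi_n=h_{Z_n}(\xi_n)\,e^{\nu F(\xi_n)} .$$
The pair $(Z_n,\xi_n)$ is a Markov chain.

**Lemma 7.3.** *The functions $\varrho$ and $h_i$ are continuous. As $\nu\to\infty$, uniformly in the state of the chain,*
$$\mathbb E[\Psi_{n+1};\ \sigma_{n+1}-\sigma_n\le K\mid Z_n,\xi_n]=(\varrho(\xi_n)+o(1))\Psi_n .$$

*Proof.* The maximum of $g_i$ is attained, so $e^{\zeta_i\max g_i}\mathbb I\{\zeta_i\le K\}$ is integrable. By dominated convergence the matrix is continuous in $a$. It is irreducible, so $\varrho$ and the $h_i$ are continuous, and the $h_i$ are bounded away from zero.

By (7.1), a sojourn of length $\zeta$ in state $i$ gives
$$\nu[F(\xi_{n+1})-F(\xi_n)]=\int_0^\zeta g_i\big(a_N((\sigma_n+s)/\nu)\big)\,ds .$$
The argument of $g_i$ is within $\lambda_+^2\zeta/\nu$ of $\xi_n$. Thus, for fixed $\zeta$ and next state $i'$, the difference between $\Psi_{n+1}/\Psi_n$ and $e^{g_i(\xi_n)\zeta}h_{i'}(\xi_n)/h_i(\xi_n)$ tends to zero uniformly in $\xi_n$. Dominated convergence, with the same integrable bound, completes the proof. ∎

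*Proof of Theorem 7.2.* We bound $m_N$ from both sides.

*Step 1: levels below the stated rate are not reached when $c>0$.* Let $a\ge\lambda_-$ be such a level. Then $J(a)>1/c$, because $J$ is strictly decreasing wherever it is finite and positive. Take $K=\infty$ and
$$\vartheta(u)=\frac{1-\varepsilon}{\varepsilon}\int_{u+\varepsilon}^{u+2\varepsilon}\min\{\Theta(y),1/\varepsilon\}\,dy .$$
By Fatou's lemma, we can choose $\varepsilon\in(0,1)$ so that $F(a)-\varepsilon>1/c$.

If $\vartheta(u)=0$, then $\varrho(u)=1$. If $\vartheta(u)>0$, then $\vartheta(u)<\Theta(u+\varepsilon)$, and so $\varrho(u)<\rho(u+\varepsilon,\vartheta(u))\le1$. Since $\vartheta$ is nonincreasing, it is positive on the compact set $\{F\ge\varepsilon\}$. On that set $\varrho\le1-2\delta$ for some $\delta>0$.

For large $\nu$, Lemma 7.3 now gives
$$\mathbb E\Psi_{n+1}\le(1-\delta)\mathbb E\Psi_n+2e^{\nu\varepsilon}.$$
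As $\Psi_0\le1$, we get $\sup_n\mathbb E\Psi_n\le2e^{\nu\varepsilon}/\delta$, and hence
$$\sup_n\mathbb P\{\xi_n\le a\}\le Ce^{-\nu(F(a)-\varepsilon)}.$$
The function $a_N$ is monotone between switchings. With probability tending to one, there are at most $C'N\nu$ switchings by time $TN$. The union bound gives $\mathbb P\{m_N\le a\}\to0$.

*Step 2: the same holds when $c=0$.* If $a<\lambda_*(0)$, then $J(a)=\infty$, and so $\Theta(a)=\infty$. Let $y_i>-\infty$ be the essential supremum of $(a-\lambda_i)\zeta_i$.

Along any loop of the transition graph, the product of the matrix entries is at most a power of $\rho(a,\theta)\le1$. Take logarithms, divide by $\theta$ and let $\theta\to\infty$. The sum of the $y_i$ along each loop is then nonpositive, and in particular all $y_i$ are finite. Erasing loops from a stretch of the environment leaves at most $|I|$ complete sojourns and two incomplete ones. Thus
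$$\Theta(a)=\infty\quad\Longrightarrow\quad\Xi_a(\infty)\le(|I|+2)\max_iy_i^+\quad\text{almost surely}. \tag{7.4}$$
By (7.3), $m_N\ge a-o(1)$.

*Step 3: levels above the stated rate are reached.* For $c=\infty$ this is (7.2). Let $c<\infty$ and $\lambda_*(c)<a<\lambda_+$. Then $J(a)<1/c$, and $\Theta$ is finite near $a$. Put
$$\vartheta(u)=\varepsilon+\frac1\varepsilon\int_{u-\varepsilon}^u\Theta(y)\,dy\quad(u\ge a),\qquad\vartheta(u)=\vartheta(a)\quad(u<a).$$
By bounded convergence, $cF(a)<1$ for small $\varepsilon$.

On $[a,\lambda_+]$ we have $\vartheta>\Theta$, so $\rho(u,\vartheta(u))\in(1,\infty]$. As $K\uparrow\infty$, the continuous functions $\varrho(u)$ increase to this value. By compactness, there are $K<\infty$ and $\delta>0$ such that $\varrho\ge1+2\delta$ on $[a,\lambda_+]$.

Let $\kappa=\min\{n:\xi_n\le a\}$, and let $\chi_n$ be the indicator that the first $n$ sojourns are at most $K$. By Lemma 7.3, for large $\nu$ the process $(1+\delta)^{-n}\chi_n\Psi_n$ stopped at $\kappa$ is a submartingale. For $n\le\kappa$ we have $\chi_n\Psi_n\le Ce^{\nu F(a)}$. Therefore
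$$h_0(\lambda_+)=\Psi_0\le Ce^{\nu F(a)}\big[\mathbb P\{\kappa\le n\}+(1+\delta)^{-n}\big].$$
With $n=\lceil\nu^2\rceil$ this gives $\mathbb P\{\kappa\le n\}\ge c_1e^{-\nu F(a)}$ for some $c_1>0$.

As in Theorem 7.1, blocks of $n$ cycles give independent trials, each with at least this probability of success. With probability tending to one, at least $c_2N/\nu$ blocks are completed by time $TN$, for some $c_2>0$. Since
$$\frac N\nu\, e^{-\nu F(a)}=N^{1-cF(a)+o(1)}\to\infty,$$
we conclude that $\mathbb P\{m_N\le a\}\to1$. ∎

### 7.3. Power-law sojourn times

**Theorem 7.4.** *Let $I$ be finite and $\nu_N=N^\gamma$ with $\gamma>0$. Suppose that for every $i$,*
$$-\frac{\log\mathbb P\{\zeta_i>t\}}{\log t}\to\alpha_i\in(1,\infty]\quad(t\to\infty),\qquad\gamma(\alpha_i-1)\ne1 .$$
*Then the effective rate exists and equals*
$$\lambda_*=\min\big(\{\bar\lambda\}\cup\{\lambda_i:\ \gamma(\alpha_i-1)<1\}\big).$$

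*Proof.* Suppose that $\gamma(\alpha_i-1)<1$. The number of sojourns in $i$ completed by time $TN$ is of order $N\nu$, and $N\nu\,\mathbb P\{\zeta_i>K\nu\}\to\infty$ for each $K$. With probability tending to one, some such sojourn lasts more than $K$ units of network time. For large $K$ it brings $a_N$ arbitrarily close to $\lambda_i$. Together with (7.2), this gives the upper bound.

Now let $a$ be below the stated value, and put $\beta=1+1/\gamma$, so that $N\nu=\nu^\beta$. Every state with $\lambda_i<a$ has $\alpha_i>\beta$. Let $X_n$ and $X_n'$ be the integrals of $a-\Lambda$ and $(a-\Lambda)^+$ over the $n$th cycle. Then $\mathbb EX_1<0$. Also $\mathbb E(X_1')^\beta<\infty$, because the number of sojourns in a cycle has a geometric tail.

Let $\kappa$ be the first $n$ with $X_1+\dots+X_n<0$. We use two facts on stopped random walks [11, Chapters 1 and 3]. First, $\mathbb EX_1<0$ and $\mathbb E(X_1^+)^\beta<\infty$ imply $\mathbb E\kappa^\beta<\infty$. Second, a stopped sum has a finite moment of order $\beta\ge1$ if both the summands and the stopping time do. Hence $B=X_1'+\dots+X_\kappa'$ has a finite moment of order $\beta$.

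The descending ladder epochs cut the environment into independent blocks, with corresponding copies $B_1,B_2,\dots$ of $B$. The integral of $a-\Lambda$ over each complete block is negative. So, with probability tending to one,
$$\Xi_a(TN\nu)\le2\max_{n\le C\nu^\beta}B_n=o_{\mathbb P}(\nu).$$
The lower bound follows from (7.3). ∎

### 7.4. When the environment can be replaced by its mean

Let $\bar\lambda>\mu$ and $\bar b=1-\mu/\bar\lambda$. By Theorem 6.1, the network with constant rate $\bar\lambda$ has the long-run limit $\bar b\,\mathbf U$.

Call the environment *non-degenerate* if $\int_0^\tau(\Lambda(s)-\bar\lambda)\,ds$ is not almost surely zero. Every Markov environment with non-constant rates is non-degenerate.

**Corollary 7.5.** *Let the environment be finite and non-degenerate, and let every $\zeta_i$ have a finite exponential moment. Suppose that $\bar\lambda>\mu$, $\nu_N\to\infty$ and $t_N/N\to\infty$. Then the total backlog $q^N(t_N)$ tends to $\bar b$ in probability, while*
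$$\mathbf q^N(t_N)\Rightarrow\bar b\,\mathbf U\quad\text{if and only if}\quad\frac{\nu_N}{\log N}\to\infty .$$
*If $\nu_N/\log N\to c<\infty$, the limit is $(\bar b-b)\mathbf p+b\mathbf U$, where $b=(1-\mu/\lambda_*(c))^+<\bar b$.*

*Proof.* Fix $K>0$. By regeneration and the law of large numbers, the integrals of $\Lambda_N-\bar\lambda$ over subintervals of $[t_N-K,t_N]$ tend to zero uniformly, in probability. Since $z_N$ is uniformly Lipschitz, the same holds for $(\Lambda_N-\bar\lambda)(1-z_N)$.

The one-dimensional reflection map is Lipschitz. By Gronwall's inequality, on this interval $z_N$ is within $o_{\mathbb P}(1)$ of a reflected fluid path with constant rate $\bar\lambda$. That path ends within $e^{-\bar\lambda K}$ of $\bar b$. Hence $z_N(t_N)\to\bar b$. Theorems 6.1 and 7.2 now give the stated limits along any subsequence on which $\nu_N/\log N$ converges in $[0,\infty]$.

Suppose that $\Theta(a)=\infty$ for all $a<\bar\lambda$. Since the cycles are independent, (7.4) forces $\int_0^\tau(a-\Lambda)\,ds\le0$ almost surely. Letting $a\uparrow\bar\lambda$, we get a nonpositive variable with mean zero, which contradicts non-degeneracy. So $\Theta$ is finite somewhere below $\bar\lambda$, and $J(a)\to0$ as $a\uparrow\bar\lambda$. Thus $\lambda_*(c)<\bar\lambda$ for every finite $c$.

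Finally, $\mathbb E|\mathbf U-\mathbf p|>0$, because $\mathbf p$ is not absorbing for the diffusion. Different floors therefore give different limit laws. ∎

## 8. Example of numerical study

Take two identical client stations with $\mu=1$. Let the environment alternate between the rates $1$ and $3$, with exponential sojourn times of mean $1$. Then $\bar\lambda=2$, and the long-run total backlog tends to $1/2$ whenever $\nu_N\to\infty$. If the floor is $b$, the difference $q_1-q_2$ is asymptotically uniform on $[-b,b]$.

For $1<a\le2$, the condition $\rho(a,\theta)\le1$ reads $(1-\theta(a-1))(1+\theta(3-a))\ge1$. Hence
$$\Theta(a)=\frac1{a-1}-\frac1{3-a},\qquad J(a)=\log\frac a{2(a-1)}-\frac13\log\frac{2(3-a)}a .$$
Substitute $b=1-1/a$. For $\nu_N\sim c\log N$ with $0<c<\infty$, the floor is the root in $(0,1/2)$ of
$$8b^3(4-6b)=e^{-3/c}.$$

| $c$ | 0 | 0.83 | 1.74 | 4.03 | 15.0 | 55.8 | $\infty$ |
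|---|---|---|---|---|---|---|---|
| $b$ | 0 | 0.10 | 0.20 | 0.30 | 0.40 | 0.45 | 0.50 |

If $\nu_N\to\infty$ and $\nu_N=o(\log N)$, each station holds $N/4+o_{\mathbb P}(N)$ units in the long run. The averaged network instead gives each station a queue that is asymptotically uniform between $0$ and $N/2$.

Now let the sojourn time at rate $1$ have a Pareto law with mean $1$ and index $3/2$, and let $\nu_N=N^\gamma$. Theorem 7.4 gives $b=0$ for $\gamma<2$ and $b=1/2$ for $\gamma>2$. For $1<\gamma<2$ the environment switches far more often than units are served, and averaging still fails.

## 9. Concluding remarks

In a balanced client/server network, the total backlog follows the typical behaviour of the environment, while its division follows the extreme behaviour over a time of order $N$. When the effective rate exists, the environment affects the limiting imbalance only through that number.

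The proofs use exact balance in every state, through equation (4.2). They do not cover modulated routing that is balanced only on average. We have also not treated the borderline case $\gamma(\alpha_i-1)=1$ of Theorem 7.4, or rates of convergence.
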